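# Stabilizing Bandits without Stationarity: Predictable Allocations on Every Loss Sequence at Near-Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical inference survives adaptive sampling when the allocation is nearly deterministic. Existing proofs of this stability property for near-minimax bandit algorithms rely on a stationary reward model. We show that stationarity is unnecessary. On every sequence of losses or loss distributions, our $K$-armed algorithm keeps all sampling probabilities, in all $T$ rounds, within a factor $e^{\pm\varepsilon}$ of a deterministic path with probability $1-\delta$. This remains true under adaptive corruption of total size $C_T$. The regret is
$$O\Big(\varepsilon^{-1}\log K\,\big(\sqrt{KT\log(K/\delta)}+C_T\big)\Big).$$
A lower bound for all algorithms shows that the dependence on $T,\varepsilon,\delta$ and $C_T$ is optimal, and that the dependence on $K$ is optimal up to a logarithmic factor. Obtaining the same property by tuning EXP3 or Tsallis-INF with forced exploration costs regret $\Omega(T^{2/3})$. As consequences, we obtain Berry–Esseen bounds and Wald intervals under arbitrary time trends, and the optimal regret exponents for inference with corrupted samples.

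## 1 Introduction

An adaptive experiment should incur little regret and leave data that can be analyzed. A standard route to the second goal is *stability* (Lai and Wei, 1982): if the design is close to a deterministic one, the usual Gaussian approximations apply. Halder et al. (2026) showed that a log-barrier penalty makes EXP3 stable on i.i.d. losses, at a polylogarithmic cost in regret. They left open the non-stationary case. They also asked how little regularization suffices to combine low regret, stability and robustness.

Non-stationarity creates a specific obstacle. Suppose an arm is poor for a long period and then recovers. An algorithm with regret near $\sqrt T$ samples it only about $\sqrt T$ times during that period, and so knows its cumulative loss only to within about $T^{3/4}$. The algorithm must nevertheless compete with this arm to within about $\sqrt T$. To be stable, it must do so without letting the larger error affect its sampling probabilities.

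We show that this is possible on every loss sequence. Each arm receives its own temperature, which grows with the largest deficit the arm has had. The temperature hides the estimation error, and it costs little because it is raised only while the arm has negligible weight.

### 1.1 Related work

Stability in stationary bandits has been proved for UCB (Kalvit and Zeevi, 2021; Khamaru and Zhang, 2024), optimistic Thompson sampling (Yan and Zhong, 2026) and regularized mirror descent (Halder et al., 2026). Chen and Lu (2026) and Wang, Ye and Zhong (2026) studied the stationary trade-off between regret and the standard deviation of the final pull counts. We control the relative error of every sampling probability, in arbitrary oblivious environments.

Design-based inference permits arbitrary outcome sequences (Ham et al., 2023; Sengupta et al., 2025; Li and Zhao, 2026). Its limit theorems take regularity of the assignment probabilities as a hypothesis. We construct a near-minimax design for which the regularity needed for a central limit theorem is guaranteed. Simchi-Levi and Wang (2023) and Ma, Cai and Wei (2026) study the separate trade-off between regret and statistical precision. Related notions of replicability appear in Zhang et al. (2024), for trials with many users, and in Ahmadi, Bhandari and Blum (2024), for full-information feedback.

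Several ingredients have precedents. Arm-specific learning rates are used in multi-scale online learning (Bubeck et al., 2017). Agarwal et al. (2017) raise a learning rate when a sampling probability reaches a new low, whereas we lower it. Absorbing a perturbation by shifting an auxiliary random variable is standard in differential privacy (Dwork and Roth, 2014). Our lower bound builds on the comparison of nearby instances in Chen and Lu (2026).

### 1.2 Contributions

- **Stability on every loss sequence.** Theorem 1 gives an algorithm whose entire sampling path is nearly deterministic. Its regret bound contains no $\log T$ factor.
- **The price of stability and robustness.** Theorem 2 gives a lower bound for all algorithms. It matches Theorem 1 up to constants for fixed $K$, and up to $\sqrt{\log K}$ when $\delta\le1/K$.
- **Robust inference.** Theorem 3 gives Berry–Esseen bounds under time trends and corruption. For fixed $K$ and corruption $T^\beta$ with $0<\beta<1/2$, Halder et al. obtain the regret exponent $1/2+\beta$. We obtain $1/2$ for a weighted estimator and $\max\{1/2,2\beta\}$ for sample means. Both exponents are optimal already for two arms.

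### 1.3 Notation

We write $a\lesssim b$ when $a\le cb$ for a universal constant $c$, and $\lesssim_\sigma$ when $c$ may depend on $\sigma$. Maximum and minimum are $\vee$ and $\wedge$. The variable $Z$ is standard normal with distribution function $\Phi$, and $d_{\rm KS}$ is Kolmogorov distance. Throughout, $K\ge2$.

## 2 Background and problem formulation

### 2.1 The bandit problem

An *environment* consists of independent random vectors $\ell_1,\dots,\ell_T\in[0,1]^K$ with arbitrary laws and means $\mu_1,\dots,\mu_T$. This includes stochastic bandits and every fixed loss sequence. Dependent losses chosen obliviously are covered by conditioning on them.

We allow corruption in the sense of Lykouris, Mirrokni and Paes Leme (2018). In round $t$, an adversary sees the past and $\ell_t$, but not the current action. It replaces $\ell_t$ by $\ell^c_t\in[0,1]^K$, subject to $\sum_t\|\ell_t^c-\ell_t\|_\infty\le C_T$ almost surely. The learner draws $A_t\sim p_t$ and observes $\ell^c_{t,A_t}$. Here $p_t$ is the conditional law of $A_t$ given the learner's previous actions and observations.

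Let $\mathcal F_t$ contain everything that has happened through round $t$. The regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\mu_{t,A_t}-\min_a\sum_{t=1}^T\mu_{t,a}.$$

### 2.2 Path stability and Gaussian approximation

**Definition.** An algorithm is *$(\varepsilon,\delta,C_T)$-path-stable* if every environment has deterministic probability vectors $p_1^\star,\dots,p_T^\star$ such that, against every adversary with budget $C_T$, with probability at least $1-\delta$,
$$e^{-\varepsilon}p^\star_{t,a}\le p_{t,a}\le e^{\varepsilon}p^\star_{t,a}\qquad\text{for all }t\le T,\ a\le K.\tag{1}$$

Averaging (1) over $t$ and letting $\varepsilon,\delta\to0$ gives the ratio condition of Halder et al. (2026). Path stability also controls inverse probabilities and arbitrary time windows, which non-stationary inference requires. The following lemma converts it into a Gaussian approximation.

**Lemma 1.** *Let $(X_t,\mathcal F_t)_{t\le T}$ be martingale differences, and let $v_t\ge0$ be deterministic with $\sum_tv_t=1$. Suppose that $|X_t|\le b$ and $|\mathbb E[X_t^2\mid\mathcal F_{t-1}]-v_t|\le\alpha v_t$, where $\alpha,b\in(0,1/2]$. Then*
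$$d_{\rm KS}\Big(\sum_tX_t,Z\Big)\lesssim\alpha+b\log(1/b).$$

The proof, in Appendix A, follows the method of Bolthausen (1982).

## 3 An algorithm with arm-specific temperatures

We use the importance-weighted estimates
$$\widehat\ell_{t,a}=\frac{\ell^c_{t,a}\mathbf 1\{A_t=a\}}{p_{t,a}},\qquad x_t=\sum_{s\le t}\widehat\ell_s.$$

### 3.1 Instability of standard algorithms

One might try to stabilize a standard algorithm by learning more slowly and exploring more. This has a polynomial cost.

**Lemma 2.** *Let $K=2$ and $p_{t,1}=f_t(x_{t-1,2}-x_{t-1,1})$, where each $f_t$ is nondecreasing with values in $[T^{-1/2},1-T^{-1/2}]$. There is a universal $c>0$ such that any $(c,c,0)$-path-stable rule of this form has worst-case regret at least $cT^{2/3}$.*

The lemma covers EXP3 and Tsallis-INF with any deterministic learning-rate schedule, mixed with enough uniform exploration to meet the stated floor. Its proof is in Appendix A.

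### 3.2 Temperatures that remember past deficits

Fix a scale $\rho\in(0,T/2]$. The state consists of a vector $x\in\mathbb R^K$ and a *memory* $m\in[1,\infty)^K$. For a level $u\ge1$ and an arm $j$, define
$$s_b(u)=\rho(u\vee m_b)^3,\qquad r_b(u)=u\,s_b(u),\qquad y_b(u,j)=x_b-7s_b(u)-5\rho u^4\mathbf 1\{b=j\}.\tag{2}$$
For $y\in\mathbb R^K$ and $r\in(0,\infty)^K$, set
$$Q_b(y,r)=K^{(\nu-y_b)/r_b-5},\tag{3}$$
where $\nu$ is the unique number for which $\sum_bQ_b=1$. Thus arm $b$ has temperature $r_b/\log K$ and handicap $5r_b$. Since $Q_b\le1$,
$$\nu\le y_b+5r_b\qquad\text{for every }b.\tag{4}$$

Let $U$ have density $5u^{-6}$ on $[1,\infty)$, and let $J$ be an independent uniform arm. Define
$$q(x,m)=\mathbb E\,Q\big(y(U,J),r(U)\big).\tag{5}$$

The memory update $m^+=\mathsf M(x,m)$ takes $m_a^+$ to be the least number, no smaller than $m_a$, such that
$$x_a\le x_b+r_b(20m_a^+)\qquad\text{for every }b,\tag{6}$$
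where $r_b$ is computed from the old memory $m$. Explicitly, with $g_{ab}=(x_a-x_b)_+$,
$$m_a^+=m_a\vee\frac1{20}\max_b\Big\{\Big(\frac{g_{ab}}\rho\Big)^{1/4}\wedge\frac{g_{ab}}{\rho m_b^3}\Big\}.$$

> **Algorithm 1.** Start with $x_0=0$ and $m_0=\mathbf 1$. For $t=1,\dots,T$:
>
> 1. Set $p_t=(1-\rho/T)\,q(x_{t-1},m_{t-1})+\rho\mathbf 1/(KT)$.
> 2. Draw $A_t\sim p_t$ and set $x_t=x_{t-1}+\widehat\ell_t$.
> 3. Set $m_t=\mathsf M(x_t,m_{t-1})$.

The design has three parts.

- The last term of $y_b$ ensures that arm $a$ has always had probability at least of order $m_a^{-5}/K$. Its estimation error is therefore about $m_a^{5/2}\sqrt{KT}$, which is small compared with its scale $\rho m_a^3$.
- An accurately measured arm may have a noisy competitor. Increasing $U$ handicaps each arm in proportion to its own scale, so averaging over $U$ also hides the competitor's error.
- The bonus $7s_b$ repays this handicap on average, up to $O(\rho)$.

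## 4 Theoretical guarantees

In this section $0<\varepsilon\le1/12$ and $0<\delta\le1/4$. For Algorithm 1, define $p_t^\star$ by running the same recursion with $\mu_t$ in place of $\widehat\ell_t$.

### 4.1 Stability on every loss sequence

**Theorem 1.** *There is a universal constant $c_1$ such that, if*
$$c_1\frac{\log K}{\varepsilon}\Big(\sqrt{KT\log(K/\delta)}+C_T\Big)\le\rho\le\frac T2,\tag{7}$$
*then Algorithm 1 is $(\varepsilon,\delta,C_T)$-path-stable around $(p_t^\star)$. In every environment and against every adversary with budget $C_T$, it satisfies $\mathcal R_T\le250\rho$.*

The algorithm needs only $K$, $T$ and $\rho$. For fixed $K$, any $\rho\gg\sqrt T$ gives $\varepsilon,\delta\to0$ simultaneously for all budgets $C_T\le\sqrt T$.

The theorem also gives a precise regret formula. Let $\Delta_{t,a}=\mu_{t,a}-\min_b\mu_{t,b}$. The dynamic regret $\mathcal D_T=\mathbb E\sum_t\langle\Delta_t,p_t\rangle$ equals $\mathcal R_T$ when the best arm does not change. With $\mathcal D_T^\star=\sum_t\langle\Delta_t,p_t^\star\rangle$,
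$$|\mathcal D_T-\mathcal D_T^\star|\le(2\varepsilon+\delta KT/\rho)\,\mathcal D_T^\star.$$
Indeed, the discrepancy is at most $2\varepsilon\mathcal D_T^\star$ on (1), and is always at most $\sum_t\max_a\Delta_{t,a}\le(KT/\rho)\mathcal D_T^\star$.

### 4.2 The price of stability and robustness

**Theorem 2.** *Every $(\varepsilon,\delta,C_T)$-path-stable algorithm has, in some uncorrupted i.i.d. environment,*
$$\mathcal R_T\gtrsim\min\Big\{T,\ \frac{\sqrt{KT\log K\,\log(1/\delta)}+C_T\log K}{\varepsilon}\Big\}.$$

If (7) cannot be met, uniform sampling is path-stable with regret at most $T$. Hence, for fixed $K$, the minimax regret among path-stable algorithms has exact order
$$\min\Big\{T,\ \frac{\sqrt{T\log(1/\delta)}+C_T}{\varepsilon}\Big\}.$$
For growing $K$, the corruption terms match up to universal constants. The other terms differ by $O(\sqrt{\log K})$ when $\delta\le1/K$, and by $O(\log K)$ in general.

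Without stability, the factor $\sqrt{\log K}$ in the regret of EXP3 can be removed (Audibert and Bubeck, 2009). Theorem 2 shows that no path-stable algorithm can remove it.

## 5 Inference with non-stationary and corrupted samples

Fix a nonzero $w\in\mathbb R^K$. The target and its estimator are
$$\theta=\frac1T\sum_t\theta_t,\quad\text{where }\theta_t=\langle w,\mu_t\rangle,\qquad\text{and}\qquad\widehat\theta=\frac1T\langle w,x_T\rangle.$$
Define
$$v_t(p)=\sum_a\frac{w_a^2\,\mathbb E\ell_{t,a}^2}{p_a}-\theta_t^2,\qquad V=\sum_tv_t(p_t^\star).$$
We use the nondegeneracy condition
$$v_t(p)\ge\sigma^2\sum_a w_a^2/p_a\qquad\text{for all }t\text{ and all positive probability vectors }p,\tag{8}$$
where $\sigma>0$. By Cauchy–Schwarz, it holds if every loss has variance at least $\sigma^2$. It also holds for $w=e_a-e_b$ and any fixed losses in $[\sigma,1]$, because $(\ell_a-\ell_b)^2\le|\ell_a^2-\ell_b^2|$. Recoding $\ell$ as $(1+\ell)/2$ therefore covers pairwise comparisons on every fixed sequence.

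**Theorem 3.** *Let $\varepsilon\le1/12$, and suppose that (7) holds with $\delta=\varepsilon$.*

*(i) Under (8),*
$$d_{\rm KS}\Big(\frac{T(\widehat\theta-\theta)}{\sqrt V},Z\Big)\lesssim_\sigma\varepsilon\log\frac1\varepsilon+\Big(\frac{C_T}{\sqrt T}\Big)^{1/2}.$$

*(ii) Put $\widehat V=\sum_t(\langle w,\widehat\ell_t\rangle-\widehat\theta)^2$ and $H=\sum_t(\theta_t-\theta)^2$. If (8) holds with fixed $\sigma$, $\varepsilon\to0$ and $C_T=o(\sqrt T)$, then $\widehat V/(V+H)\to1$ in probability.*

*(iii) Suppose that arm $a$ has constant mean $\mu_a$ and variance $\sigma^2>0$, with no restriction on the other arms. Its pull count $n_a$ and observed sample mean $\widehat\mu_a$ satisfy*
$$d_{\rm KS}\Big(\frac{\sqrt{n_a}(\widehat\mu_a-\mu_a)}\sigma,Z\Big)\lesssim_\sigma\varepsilon\log\frac1\varepsilon+C_T\sqrt{K/\rho}.$$

Under the conditions of (ii), the Wald interval $\widehat\theta\pm\Phi^{-1}(1-\alpha/2)\widehat V^{1/2}/T$ has asymptotic coverage at least $1-\alpha$. Coverage is asymptotically exact when $H=o(V)$. This includes a constant treatment effect on top of an arbitrary common trend.

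For fixed $K$, any $\rho\gg\sqrt T$ makes this interval valid for all $C_T=o(\sqrt T)$, without knowledge of the budget. Sample means are asymptotically normal when $\rho\gg\sqrt T+C_T^2$. The quadratic term is unavoidable.

**Lemma 3.** *Let $K=2$, and let $1\le C_T\le T$ be an integer. Suppose that both standardized sample means are within Kolmogorov distance $1/5$ of $Z$, for all i.i.d. Bernoulli environments with means in $\{1/4,3/4\}$ and all adversaries with budget $C_T$. Then the regret in one such problem is at least $C_T^2/400$.*

Appendix B proves Theorem 3 and Lemma 3.

## 6 Proof of Theorem 1

We first prove three deterministic lemmas. Stability then follows from a martingale inequality, and the regret bound from a potential argument.

### 6.1 Two properties of the memory

**Lemma 4.** *Let $m^+=\mathsf M(x,m)$.*

*(a) For every arm, $q_a(x,m^+)\ge\frac{3}{4K}(20m_a^+)^{-5}$.*

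*(b) Suppose that $m_a^+>m_a$ and $m\le\widetilde m\le m^+$ coordinatewise. In state $(x,\widetilde m)$, for every $j$ and $1\le u\le\widetilde m_a$,*
$$Q_a(y(u,j),r(u))\le K^{-5-3\widetilde m_a/u}.$$

*Proof.* (a) Inequality (6) remains true when $r_b$ is computed from $m^+$. Take $u\ge20m_a^+$ and $j=a$. Then $r_a(u)=\rho u^4$, so (4) gives $\nu\le x_a$. For $b\ne a$,
$$\nu-y_b\le x_a-x_b+7s_b(u)\le2r_b(u).$$
Hence $Q_b\le K^{-3}$ and $Q_a\ge3/4$. These pairs $(u,j)$ have probability $(20m_a^+)^{-5}/K$.

(b) Put $v=20m_a^+$. By minimality, (6) is an equality for some $b$. Thus $x_a-x_b=vS$, where $S=\rho(v\vee m_b)^3$.

Since $x_b\le x_a$, the value $m_b\vee m_a^+$ is feasible in the update for arm $b$. Therefore $m_b^+\le m_b\vee m_a^+$. In state $(x,\widetilde m)$, each of $s_a(u)$, $s_b(u)$ and $\rho u^3$ is consequently at most $S$. By (2) and (4),
$$\nu\le x_b+5uS,\qquad y_a\ge x_a-12uS.$$
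So $y_a-\nu\ge(v-17u)S\ge3\widetilde m_aS$, while $r_a(u)\le uS$. Substitute into (3). ∎

Part (a) also applies to the initial state, since $\mathsf M(0,\mathbf 1)=\mathbf 1$.

### 6.2 A perturbation bound

The next lemma shows that slightly raising all temperatures absorbs a perturbation of each arm on that arm's own scale.

**Lemma 5.** *Suppose that $\omega_b=1-r_b/r_b'>0$ for all $b$, that $\max_b\omega_b\le8\min_b\omega_b$, and that for some $\kappa\ge0$,*
$$|y_b'-y_b|\le(r_b'-r_b)+\kappa\min_dr_d\qquad\text{for all }b.$$
*Then $Q_a(y',r')\ge K^{-6\omega_a-2\kappa}Q_a(y,r)$ for every $a$.*

*Proof.* Let $\nu,\nu'$ be the two normalizers. Put $Q_b=Q_b(y,r)$, $z_b=(\nu-y_b)/r_b$ and $\nu_0=\nu-\kappa\min_dr_d$. Then $(\nu_0-y_b')/r_b'\le(1-\omega_b)z_b+\omega_b$. The weighted arithmetic–geometric mean inequality gives
$$\sum_bK^{(\nu_0-y_b')/r_b'-5}\le\sum_bQ_b^{1-\omega_b}(K^{-4})^{\omega_b}\le1-\min_b\omega_b+K^{-3}\max_b\omega_b\le1.$$
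Hence $\nu'\ge\nu_0$. It follows that $(\nu'-y_a')/r_a'\ge(1-\omega_a)z_a-\omega_a-2\kappa$, and so
$$Q_a(y',r')\ge Q_a^{1-\omega_a}K^{-6\omega_a-2\kappa}\ge Q_aK^{-6\omega_a-2\kappa}.\qquad∎$$

**Lemma 6.** *Let $(x_t)_{t\le n}$ and $(x_t')_{t\le n}$ be any paths starting at zero, with memories generated by $\mathsf M$ from $m_0=m_0'=\mathbf 1$. Suppose that $0<\xi\le10^{-3}$ and*
$$|x_{t,b}-x'_{t,b}|\le\xi\rho\,m_{t-1,b}^3\qquad\text{for all }1\le t\le n\text{ and all }b.\tag{9}$$
*Then, with $c_0=15000$, for all $t\le n$ and all $a$,*
$$\Big|\log\frac{q_a(x_t',m_t')}{q_a(x_t,m_t)}\Big|\le c_0\xi\log K.$$

*Proof.* **Step 1: errors in the memory do not accumulate.** We show by induction that $\|m_t-m_t'\|_\infty\le\xi$. If this holds at $t-1$, then (9) implies the symmetric bound
$$|x_{t,b}-x'_{t,b}|\le2\xi\rho\,(m_{t-1,b}\wedge m'_{t-1,b})^3.\tag{10}$$
Fix $a,b$. Put $u=20m_{t,a}$, $u'=u+20\xi$ and $N=u\vee m_{t-1,b}$. Compute $r_b,r_b'$ from the memories at time $t-1$. Since $u'\le2N$,
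$$r_b'(u')\ge\rho u'(N-\xi)^3\ge\rho N^3(u'-6\xi)=r_b(u)+14\xi\rho N^3.$$
By (6) and (10),
$$x'_{t,a}-x'_{t,b}\le r_b(u)+4\xi\rho N^3\le r_b'(u').$$
Also $m_{t,a}+\xi\ge m'_{t-1,a}$. Thus $m_{t,a}+\xi$ is feasible in the primed update, and $m'_{t,a}\le m_{t,a}+\xi$. Exchanging the paths completes the induction.

**Step 2: shift the level.** Fix $t$ and drop it from the notation. For $u\ge1$, put $u'=u+100\xi=u(1+h)$, so that $0<h\le1/10$. We compare the unprimed state at $(u,j)$ with the primed state at $(u',j)$.

With $N=u\vee m_b$, we have $N-\xi\le u'\vee m_b'\le(1+h)N$. Consequently,
$$1+0.9h\le(1+h)(1-0.03h)\le\frac{r_b'(u')}{r_b(u)}\le(1+h)^4\le1+5h.$$
In the notation of Lemma 5, this gives $\max_b\omega_b\le8\min_b\omega_b$ and $\omega_a\le5h$.

Next, $|s_b'(u')-s_b(u)|\le4\xi s_b(u)+\rho(u'^3-u^3)$. Using (10), $u'^3-u^3\le4hu^4$ and $u'^4-u^4\le5hu^4$, we obtain
$$|y_b'(u',j)-y_b(u,j)|\le30\xi s_b(u)+53h\rho u^4\le0.3h\,r_b(u)+53h\min_dr_d(u).$$
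Lemma 5 applies with $\kappa=53h$. Since $h\le100\xi$,
$$Q_a(y'(u',j),r'(u'))\ge K^{-13600\xi}\,Q_a(y(u,j),r(u)).$$
The density of $U$ at $u'$ is at least $e^{-600\xi}\ge K^{-900\xi}$ times its density at $u$. Integrating over $u$ and averaging over $j$ gives $q_a(x',m')\ge K^{-c_0\xi}q_a(x,m)$. The reverse bound follows by symmetry. ∎

### 6.3 Stability

Let $\Lambda=\log(4K/\delta)$. For large $c_1$, condition (7) gives $\rho^2\ge KT\Lambda\ge K\rho\Lambda$, so $\rho\ge K\Lambda$.

Fix an arm $a$. The variables
$$D_t=(\widehat\ell_{t,a}-\ell^c_{t,a})+(\ell_{t,a}-\mu_{t,a})$$
are martingale differences with $|D_t|\le2/p_{t,a}$. Their two summands are conditionally orthogonal, so $\mathbb E[D_t^2\mid\mathcal F_{t-1}]\le(1/p_{t,a}-1)+1/4\le1/p_{t,a}$.

Let $k\ge1$ be an integer. On the predictable event $\{m_{t-1,a}<2^k\}$, Lemma 4(a) and the uniform exploration give
$$1/p_{t,a}\le b_k:=\min\{3K(20\cdot2^k)^5,\ KT/\rho\}.$$
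In particular, $b_k\Lambda\le T$.

We use the following form of Freedman's (1975) inequality. Suppose that martingale differences are bounded in absolute value by $b$, and their conditional variances sum to at most $v$. Then, with probability at least $1-2e^{-\lambda}$, all partial sums are bounded in absolute value by $\sqrt{2v\lambda}+2b\lambda/3$. Taking $\lambda=k\Lambda$ gives
$$\max_t\Big|\sum_{s\le t}D_s\mathbf 1\{m_{s-1,a}<2^k\}\Big|\le3k\sqrt{Tb_k\Lambda}\lesssim2^{3(k-1)}\sqrt{KT\Lambda}.$$
These bounds hold for all $a$ and $k$, except with probability $2K\sum_{k\ge1}e^{-k\Lambda}\le\delta$.

Given $t$, choose $k$ with $2^{k-1}\le m_{t-1,a}<2^k$. The memory is nondecreasing, so all indicators through round $t$ equal one. Writing $x_t^\star=\sum_{s\le t}\mu_s$, we conclude that
$$|x_{t,a}-x^\star_{t,a}|\lesssim\big(\sqrt{KT\Lambda}+C_T\big)m_{t-1,a}^3.$$
For large $c_1$, this is (9) with $\xi=\varepsilon/(c_0\log K)$. Lemma 6 now yields (1), since mixing with the uniform distribution preserves ratio bounds.

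### 6.4 Regret

Put $L=\log K$, so that $1/L\le3/2$, and define
$$G(y,r)=\max_{\nu\in\mathbb R}\Big\{\nu-\sum_b\frac{r_b}LK^{(\nu-y_b)/r_b-5}\Big\},\qquad F(x,m)=\mathbb E\,G(y(U,J),r(U)).$$
The maximizer is the normalizer in (3). Differentiation gives
$$\frac{\partial G}{\partial y_b}=Q_b,\qquad\frac{\partial G}{\partial r_b}=Q_b\Big(5+\frac{\log Q_b-1}L\Big).\tag{11}$$

**Endpoints.** We have $\mathbb EU=5/4$, $\mathbb EU^4=5$ and $s_a(U)=\rho m_a^3+\rho(U^3-m_a^3)_+$. Since $G\le\nu$ and $\mathbb E(5U-7)<0$, inequality (4) gives
$$F(x,m)\le x_a+\mathbb E[(5U-7)s_a(U)]\le x_a+25\rho.\tag{12}$$
In the initial state, choosing $\nu=\min_by_b$ gives $G\ge-13\rho u^4$. Hence $F(0,\mathbf 1)\ge-65\rho$.

**Changing the losses.** Evaluate the maximum at the old normalizer, and use $e^{-z}\le1-z+z^2/2$ for $z\ge0$ and $r_b\ge\rho$. With $q_t=q(x_{t-1},m_{t-1})$,
$$F(x_t,m_{t-1})-F(x_{t-1},m_{t-1})\ge\langle q_t,\widehat\ell_t\rangle-\frac L{2\rho}\sum_bq_{t,b}\widehat\ell_{t,b}^{\,2}.\tag{13}$$

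**Changing the memory.** Fix $(u,j)$, and perform each update by raising one coordinate at a time. While $m_a<u$, the value of $G$ does not change. While $m_a>u$, equation (11) gives
$$\frac{\partial G}{\partial m_a}=3\rho m_a^2Q_a\Big(5u-7+\frac{u(\log Q_a-1)}L\Big)\ge-15\rho u\,m_a^2\sqrt{Q_a},$$
where we used $Q\log(1/Q)\le\sqrt Q$. By Lemma 4(b), $\sqrt{Q_a}\le K^{-1}e^{-m_a/u}$.

Each coordinate passes through each value at most once. The total decrease of $G$ from all memory updates is therefore at most
$$15\rho u\int_0^\infty m^2e^{-m/u}\,dm=30\rho u^4.$$
After averaging, the total decrease of $F$ is at most $150\rho$.

**Conclusion.** Summing (13) and using (12), for every arm $a$,
$$\sum_t\langle q_t,\widehat\ell_t\rangle-x_{T,a}\le240\rho+\frac L{2\rho}\sum_{t,b}q_{t,b}\widehat\ell_{t,b}^{\,2}.$$
Since $q_{t,b}\le2p_{t,b}$, the last term has expectation at most $KTL/\rho$. Uniform exploration adds at most $\rho$, and passing from corrupted to clean losses adds at most $2C_T$. Thus, by (7),
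$$\mathcal R_T\le241\rho+KTL/\rho+2C_T\le250\rho.\qquad∎$$

## 7 Proof of Theorem 2

For an environment $\mathcal P$, let $\mathcal E(\mathcal P)$ be the set of observed histories satisfying (1) for its deterministic path. Call two environments *linked* if these sets intersect. Their deterministic paths then agree within a factor $e^{2\varepsilon}$.

Put $B=\lfloor\log_2K\rfloor$, $n=\lfloor1/(12\varepsilon)\rfloor$ and $N=Bn$. Then $N\gtrsim(\log K)/\varepsilon$ and $e^{2\varepsilon N}\le K^{1/4}$.

**Step 1: a short chain forces regret.** Let $\mathcal P_0$ have path $p^0$, and choose $a$ with $\sum_tp^0_{t,a}\le T/K$. Suppose that $N$ links lead to an environment in which $a$ beats every other arm by $\Delta$ in every round. In that environment, with probability at least $3/4$,
$$\sum_tp_{t,a}\le e^\varepsilon K^{-3/4}T\le2T/3.$$
Its regret is at least $\Delta T/4$. We construct two such chains.

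**Step 2: the corruption term.** Let all losses in $\mathcal P_0$ equal one, and put $\Delta=1\wedge(NC_T/T)$. In $\mathcal P_k$, lower the loss of arm $a$ to $1-k\Delta/N$.

An adversary with budget $C_T$ can turn $\mathcal P_k$ into $\mathcal P_{k+1}$. Both stability events then have probability at least $3/4$ under the same law, so the environments are linked. Step 1 gives regret at least $(T\wedge NC_T)/4$.

**Step 3: the statistical term.** Now let all losses in $\mathcal P_0$ be independent Bernoulli$(1/2)$, and choose $a$ as in Step 1. Partition the rounds into consecutive, possibly empty blocks $I_1,\dots,I_B$ such that
$$\sum_{t\in I_i}p^0_{t,a}\le M:=\frac T{KB}+1.$$
Set $\Delta=\frac14\min\{1,n\sqrt{\log(1/\delta)/M}\}$.

For $0\le k\le n$, define $\mathcal P^{i,k}$ by changing only the Bernoulli means of arm $a$. They are $1/2$ before $I_i$, $1/2-k\Delta/n$ on $I_i$, and $1/2-\Delta$ afterwards. Then $\mathcal P^{B,0}=\mathcal P_0$ and $\mathcal P^{i,n}=\mathcal P^{i-1,0}$ for $i\ge2$. The last environment, $\mathcal P^{1,n}$, is i.i.d. with gap $\Delta$.

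Fix $i$. We prove by induction on $k<n$ that $\mathcal P^{i,k}$ and $\mathcal P^{i,k+1}$ are linked. The environments $\mathcal P^{i,0}$ and $\mathcal P_0$ induce the same law through the end of $I_i$. Their paths therefore agree within $e^{2\varepsilon}$ on that block. Together with the first $k$ links, this shows that on $\mathcal E=\mathcal E(\mathcal P^{i,k})$,
$$p_{t,a}\le e^{(2k+3)\varepsilon}p^0_{t,a}\le1.3\,p^0_{t,a}\qquad(t\in I_i).\tag{14}$$

Let $P,P'$ be the laws of the history under $\mathcal P^{i,k},\mathcal P^{i,k+1}$. They differ only when arm $a$ is pulled during $I_i$. The chi-square divergence of one such observation is
$$\chi^2\le\frac{16}3\Big(\frac\Delta n\Big)^2\le\frac{\log(1/\delta)}{3M}.$$
Under $P$, the likelihood-ratio factor for round $t\in I_i$ has conditional mean $1+p_{t,a}\chi^2$. Each restriction in (14) is predictable, so successive conditioning gives
$$\mathbb E_P\Big[\mathbf 1_{\mathcal E}\frac{dP}{dP'}\Big]\le e^{1.3M\chi^2}\le\delta^{-1/2}.$$
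By Cauchy–Schwarz, $P'(\mathcal E)\ge P(\mathcal E)^2\sqrt\delta\ge\frac9{16}\sqrt\delta>\delta$. Hence $\mathcal E$ meets $\mathcal E(\mathcal P^{i,k+1})$, completing the induction.

Step 1 gives regret at least $\Delta T/4$. If $T<KB$, then $\Delta\ge1/5$. Otherwise $M\le2T/(KB)$. In both cases,
$$\Delta T\gtrsim\min\big\{T,\ \varepsilon^{-1}\sqrt{KT\log K\log(1/\delta)}\big\}.$$
Taking the larger of the bounds in Steps 2 and 3 proves the theorem. ∎

## 8 Discussion

Arbitrary changes in the losses need not make a low-regret experiment unpredictable. For a fixed number of arms, any diverging factor over $\sqrt T$ regret makes the whole sampling path asymptotically deterministic, and no bounded factor does.

Several questions remain. The logarithmic gap in $K$ is open. Lemma 2 does not cover the penalized update of Halder et al., so we have not determined whether their algorithm is path-stable. Theorem 2 prices stability and does not rule out other routes to valid inference. Finally, our constants were chosen to keep the proofs short and are too large to guide practical tuning.

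## Appendix A: Proofs of key lemmas

### A.1 Proof of Lemma 1

Let $S_t=\sum_{s\le t}X_s$ and $d=d_{\rm KS}(S_T,Z)$. Set $h=\kappa(\alpha+b)$ for a large universal $\kappa\ge1$. We may assume $h\le1/2$. Put $R_t=h^2+\sum_{s>t}v_s$. Since $v_t\le2b^2$, we have $R_{t-1}\le3R_t$.

Fix $z$ and define
$$f_t(y)=\Phi\Big(\frac{z-y}{\sqrt{R_t}}\Big),\qquad g_t(y)=\Big(1+\frac{(z-y)^2}{R_t}\Big)^{-1}.$$
Expand $f_t(S_{t-1}+X_t)$ to second order in $X_t$. Expand $f_{t-1}(S_{t-1})$ to first order in $v_t$, using the heat equation. Since $b\le\sqrt{R_t}$ and the derivatives of $\Phi$ decay rapidly,
$$\big|\mathbb E[f_t(S_t)-f_{t-1}(S_{t-1})]\big|\lesssim v_t\Big(\frac\alpha{R_t}+\frac b{R_t^{3/2}}\Big)\mathbb Eg_t(S_{t-1}).\tag{15}$$

Given $\mathcal F_{t-1}$, the variance of $S_T-S_{t-1}$ is at most $3R_t$. By Chebyshev's inequality, this difference is at most $3\sqrt{R_t}$ in absolute value with conditional probability at least $2/3$. Hence every interval of length $\sqrt{R_t}$ contains $S_{t-1}$ with probability $\lesssim d+\sqrt{R_t}$. Summing over such intervals gives $\mathbb Eg_t(S_{t-1})\lesssim d+\sqrt{R_t}$.

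The smoothing inequality of Bolthausen (1982, Lemma 1) gives $d\lesssim d_{\rm KS}(S_T+hZ',Z)+h$ for an independent standard normal $Z'$. Also $\mathbb Ef_T(S_T)=\mathbb P(S_T+hZ'\le z)$ and $|f_0(0)-\Phi(z)|\le h$. Summing (15), and comparing the sums with integrals over $[h^2,1+h^2]$, yields
$$d\lesssim h+\alpha+b\log(1/h)+d\big(\alpha\log(1/h)+b/h\big).$$
The last bracket is at most $1/\kappa$. For large $\kappa$, that term can be absorbed on the left. ∎

**Applying the lemma under path stability.** In any round where $p_t$ violates (1), replace the martingale increment by an independent copy generated with $p_t^\star$. The replacement is predictable, and it changes the sequence with probability at most $\delta$. We make this replacement in each application below.

### A.2 Proof of Lemma 2

Let $R$ be the worst-case regret, and suppose that $R<cT^{2/3}$. Since $R\ge1/2$, the horizon is large when $c$ is small. Put $n=\lfloor T/3\rfloor$, $k=\lceil10R\rceil\le n$ and $D_t=x_{t,2}-x_{t,1}$. Unspecified losses below are zero.

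First give arm 2 loss one on $I=\{2n+1,\dots,2n+k\}$. Then $D_t\ge0$ and $\mathbb ED_t\le k$, so $D_t\le2k$ with probability at least $1/2$. The regret bound gives $\sum_{t\in I}(1-f_t(2k))\le2R$. Exchanging the arms gives $\sum_{t\in I}f_t(-2k)\le2R$. Thus some $t_*\in I$ satisfies
$$f_{t_*}(2k)-f_{t_*}(-2k)\ge3/5.\tag{16}$$

Next give arm 1 loss one in rounds $1,\dots,n$, and arm 2 loss one in rounds $n+1,\dots,2n$. Applying the regret bound to the environment truncated after round $n$ shows that $\mathbb E\sum_{t\le n}p_{t,1}\le R$. Stability then gives $\sum_{t\le n}p^\star_{t,1}\le2R$.

Now $D_{t_*-1}=D_{2n}$ is a sum of martingale differences $\pm(\mathbf 1\{A_t=a\}/p_{t,a}-1)$, where $a$ is the arm with loss one. These are $O(\sqrt T)$. Their conditional variances are $p_{t,3-a}/p_{t,a}$, which on (1) are within $e^{\pm2c}$ of deterministic values. The sum $V$ of those values satisfies
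$$V\ge\sum_{t\le n}\Big(\frac1{p^\star_{t,1}}-1\Big)\ge\frac{n^2}{2R}-n.$$
Hence $(k+\sqrt T)/\sqrt V$ tends to zero with $c$. For small $c$, Lemma 1 shows that each of $\{D_{2n}>2k\}$ and $\{D_{2n}<-2k\}$ has probability at least $1/4$. Both events meet the stability event, which contradicts (16). ∎

## Appendix B: Proofs for robust inference

### B.1 Proof of Theorem 3

**Part (i).** We first show that the deterministic path moves slowly. Let $n=\rho/(c_0\log K)$ and $0<t-s\le n$. Through time $t-1$, compare $x^\star$ with the path frozen at time $s-1$. The paths differ by at most $n$ in each coordinate, and the frozen path's memory stays constant after time $s-1$. Lemma 6 with $\xi=n/\rho$ gives
$$e^{-1}\le p^\star_{t,a}/p^\star_{s,a}\le e.\tag{17}$$

Write $\langle w,\widehat\ell_t\rangle=\theta_t+X_t+\zeta_t$, where
$$X_t=\frac{w_{A_t}\ell_{t,A_t}}{p_{t,A_t}}-\theta_t,\qquad\zeta_t=\frac{w_{A_t}(\ell^c_{t,A_t}-\ell_{t,A_t})}{p_{t,A_t}}.$$
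The $X_t$ are martingale differences with conditional variances $v_t(p_t)$. In rounds satisfying (1), condition (8) gives
$$|v_t(p_t)-v_t(p_t^\star)|\le2\varepsilon\sigma^{-2}v_t(p_t^\star),$$
and $|X_t|\le4\max_a|w_a|/p^\star_{t,a}$. By (8) and (17), $V\gtrsim\sigma^2nw_a^2/p^\star_{t,a}$ for every $t$ and $a$. Since $p^\star_{t,a}\ge\rho/(KT)$,
$$\frac{X_t^2}V\lesssim\frac{KT\log K}{\sigma^2\rho^2}\lesssim\frac{\varepsilon^2}{\sigma^2}.$$
Lemma 1 gives $d_{\rm KS}(\sum_tX_t/\sqrt V,Z)\lesssim_\sigma\varepsilon\log(1/\varepsilon)$. If its parameters exceed $1/2$, this bound is trivial.

Finally, $\mathbb E\sum_t|\zeta_t|\le\|w\|_1C_T$, while $V\ge\sigma^2T\|w\|_1^2$ by (8) and Cauchy–Schwarz. Markov's inequality shows that corruption adds at most $2(C_T/(\sigma\sqrt T))^{1/2}$ to the distance.

**Part (ii).** The vector $(\langle w,\widehat\ell_t\rangle-\widehat\theta)_t$ differs from $(X_t+\theta_t-\theta)_t$ by a vector of Euclidean norm at most
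$$\sum_t|\zeta_t|+T^{-1/2}\Big|\sum_tX_t\Big|=o_P(\sqrt V).$$
After the replacement in Appendix A.1, the conditional means of the $X_t^2$ sum to $V(1+O(\varepsilon))$. The sum of the conditionally centered squares has variance $O(\varepsilon^2V^2)$. Moreover, $\sum_tX_t(\theta_t-\theta)$ has mean zero and variance $O(\|w\|_1^2V)=O(V^2/T)$. Hence $\sum_t(X_t+\theta_t-\theta)^2=V+H+o_P(V)$, which proves the claim.

**Part (iii).** Put $n^\star=\sum_tp^\star_{t,a}$. Condition (7) and $\rho\le T$ give
$$n^\star\ge\rho/K\ge\varepsilon^{-2}\log(1/\varepsilon).$$
Apply Lemma 1 to $(\ell_{t,a}-\mu_a)\mathbf 1\{A_t=a\}/(\sigma\sqrt{n^\star})$, with $\alpha=2\varepsilon$ and $b=\varepsilon/\sigma$. Their sum $S$ satisfies $d_{\rm KS}(S,Z)\lesssim_\sigma\varepsilon\log(1/\varepsilon)$.

Apply Freedman's inequality to $(\mathbf 1\{A_t=a\}-p_{t,a})\mathbf 1\{p_{t,a}\le e^\varepsilon p^\star_{t,a}\}$. Together with (1), it gives $|n_a/n^\star-1|\le5\varepsilon$ with probability at least $1-3\varepsilon$. On this event, the standardized sample mean equals $\sqrt{n^\star/n_a}\,(S+\zeta)$, where $|\zeta|\le C_T/(\sigma\sqrt{n^\star})$. The result follows because $\Phi$ is 1-Lipschitz and $\sup_z|\Phi((1+\eta)z)-\Phi(z)|\le|\eta|$ for $|\eta|\le1/2$. ∎

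### B.2 Proof of Lemma 3

Let the adversary set both losses to zero in the first $C_T$ rounds. The law of the actions in these rounds does not depend on the environment. Some arm, say arm 1, is pulled at least $C_T/2$ times in them with probability at least $1/2$. Choose means $(3/4,1/4)$, so that the regret is $R=\mathbb En_1/2$.

Let $S$ be the sum of the centered losses observed from arm 1 after round $C_T$. Then $\mathbb ES^2\le R$. By Markov's and Chebyshev's inequalities, with probability at least $1/4$, the early pulls number at least $C_T/2$, $n_1\le16R$ and $|S|\le\sqrt{8R}$.

If $R<C_T^2/400$, then on this event, since $\sigma\le1/2$,
$$\frac{\sqrt{n_1}(\widehat\mu_1-\mu_1)}\sigma\le-\frac{3C_T/8-\sqrt{8R}}{2\sqrt R}<-2.$$
The Kolmogorov distance is then at least $1/4-\Phi(-2)>1/5$, a contradiction. ∎
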